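# Unlearnable Examples Can Hide from Simple Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Unlearnable examples are believed to work by planting shortcuts that simple networks can fit. This belief supports the use of linear models and two-layer networks as poison detectors. We prove that it fails in general.

Our poison splits the label into $m$ secret shares and writes their sum into the correlation between neighboring pixels. For every distribution of $d$-pixel images, it affects simple networks in the same way as a label-independent noise. Linear accuracies, and mean outputs of two-layer networks of size $2^{o(m)}$, agree up to $\mathrm{poly}(d)\,2^{-\Omega(m)}$. Lipschitz losses nearly agree under a moment bound on the logits.

Yet on large enough images, a three-layer convolutional network trained by SGD learns the shortcut. For fixed bit depth, filter size and number of classes, its width and training time are polynomial in $m$, although of large degree. This remains true under adversarial training with budget $3/255$ against a poison budget of $8/255$. If the classes are balanced and differ only in a small part of the image, the trained network's clean accuracy at any fixed positive margin falls to chance. On an explicit task, the two-layer tests above cannot tell the poisoned data from the clean data itself, while ordinary test accuracy falls from $1-o(1)$ to chance.

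The exponent is optimal. Fitting a shortcut with gap $\gamma$ in the patch statistics takes two-layer size $2^{\Theta(1/\gamma)}$ in the worst case, up to polynomial factors in $d$.

## 1 Introduction

Unlearnable examples (Huang et al. 2021) let the owner of a dataset protect it with small perturbations. A model trained on the protected data reaches high validation accuracy and then fails on clean test data. The protection is much less useful if the party collecting the data can notice it cheaply.

Zhu, Yu and Gao (2024) gave strong evidence that this is possible. They proved that random class-wise poisons make a dataset linearly separable. They also found that nearly all known attacks are exposed by training a two-layer network, which fits poisoned data far better than clean data. They proposed this as the mechanism behind unlearnability, and asked for poisons that resist such detectors. If their explanation were always right, an effective poison would necessarily give itself away. This paper answers the following question.

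> Must a poison that misleads a deep network be visible to a two-layer network?

A negative answer has three parts. The poison must be hidden from all two-layer networks, however they are trained. It must still be found by an efficiently trained victim, which rules out cryptographic hiding. It must also make that victim neglect true features that it would otherwise learn.

We give a poison with all three properties. It rounds each pixel up or down at random, and the choices at two neighboring pixels have a correlation $c$. The label is a rapidly oscillating function of $c$. The expected output of any single neuron is a very smooth function of $c$, so it averages the oscillation away. A convolution followed by pooling measures $c$ accurately, and one further hidden layer decodes it.

Our main contributions are as follows. Throughout, the bit depth, the filter size and the number of classes $C$ are fixed.

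- **Undetectability on every dataset.** The poison changes the linear separability rate, and the mean output of any two-layer network of size $2^{o(m)}$, just as a label-independent noise does. Under a moment bound on the logits, the same holds for cross-entropy and other Lipschitz losses (Theorems 4.2 and 4.3).
- **Unlearnability under training.** On every distribution of large enough images, SGD on a three-layer convolutional network learns the shortcut in time polynomial in $m$. This includes adversarial training with budget up to about half the poison budget. If balanced classes differ only in a small fraction of the patches, the clean margin accuracy is at chance (Theorems 5.2 and 5.4).
- **A full separation.** On an explicit task, two-layer networks of size $\exp(d^{\Omega(1)})$ with moderate logits cannot distinguish poisoned from clean data by any Lipschitz loss. The victim's test accuracy nevertheless drops from $1-o(1)$ to at most $1/C+o(1)$ (Theorem 5.6).
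- **A tight criterion.** Every shortcut with gap $\gamma$ in the patch statistics is fitted by a two-layer network of size $d\,2^{O(1/\gamma)}$. Ours requires size $2^{\Omega(1/\gamma)}/d$ when $d$ is at least of order $\gamma^{-3}$ (Theorem 6.1).

## 2 Related work

**Unlearnable examples.** Yu et al. (2022) observed that the perturbations of many attacks are linearly separable, and Liu, Chen and Zhang (2026) generate poisons with linear classifiers alone. The closest construction to ours is the autoregressive poison of Sandoval-Segura et al. (2022), which also encodes the class in local correlations. It is known to have poor linear separability (Sandoval-Segura et al. 2023; Zhu et al. 2026), but a two-layer network detects it (Zhu, Yu and Gao 2024). The appendix of the last paper lists one contrastive poison that its trained two-layer detector misses. We know of no earlier poison that is proved both to hide from two-layer networks and to mislead a trained victim.

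**Defense and guarantees.** Tao et al. (2021) showed that adversarial risk on poisoned data, at the full poison budget, bounds the clean risk. Fu et al. (2022) designed poisons that survive smaller defense budgets, and Zhu, Yu and Gao (2024) proved that linearly separable poisons can do so. Other guarantees concern Gaussian mixtures (Sadasivan, Soltanolkotabi and Feizi 2023) or victims whose parameters stay in a given set (Wang et al. 2024). They do not address undetectability.

**Depth separation.** Three-layer networks can represent functions that two-layer networks cannot approximate (Eldan and Shamir 2016; Daniely 2017; Safran, Reichman and Valiant 2024). Some such functions can be learned by gradient methods (Safran and Lee 2022; Nichani, Damian and Lee 2023). These results use special input distributions. A poisoner has to work on top of the given data, and its shortcut has to win against the true features.

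**Techniques.** Several of our tools are classical. Bounding the correlation of threshold units through a two-party split of the input goes back to Hajnal et al. (1993) and Nisan (1993). We use the factorization norm as in Linial and Shraibman (2009). Reducing a two-party test to a univariate polynomial is in the spirit of Razborov (2003). Hiding bits by rounding is standard in watermarking (Chen and Wornell 2001). Our analysis of SGD adapts the perceptron argument, as in Ji and Telgarsky (2020).

## 3 Notations and definitions

**Notations.** An image is a vector $x\in\{0,\dots,q-1\}^d$. Budgets are measured in gray levels under the $\ell_\infty$ norm, so the usual budget $8/255$ is $\epsilon=8$ with $q=256$. Labels lie in $\{0,\dots,C-1\}$ with $C\ge2$. A distribution $D$ of labeled images is *balanced* if its label is uniform.

The $d=2n$ pixels form $n$ pairs $(2i-1,2i)$. They are also divided into disjoint patches of $k$ consecutive pixels, where $k$ is even. Let $\mathrm{dist}(x,x')$ be the fraction of patches on which $x$ and $x'$ differ. There are $Q=q^k$ possible patches, and the *patch histogram* $H(x)\in\mathbb R^Q$ records the fraction of patches of each kind. Thus $\|H(x)-H(x')\|_1\le2\,\mathrm{dist}(x,x')$. Constants in $O(\cdot)$ depend only on $q$, $k$ and $C$.

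The *margin* of a model $\mathcal F$ with values in $\mathbb R^C$ at $(x,y)$ is $\mathcal F_y(x)-\max_{j\ne y}\mathcal F_j(x)$. We write $\mathrm{Acc}(\mathcal F,D)$ for the probability that the margin is positive, and $\mathrm{Acc}_\mu(\mathcal F,D)$ for the probability that it is at least $\mu>0$. A loss $\ell(v,y)$ is *$L$-Lipschitz* if it is so in $v\in\mathbb R^C$ for the Euclidean norm. Cross-entropy is convex and $\sqrt2$-Lipschitz.

**Unlearnable examples.** A poisoned distribution $D^{\rm po}$ is *unlearnable* for a victim if the trained model has high validation accuracy on $D^{\rm po}$ and low test accuracy on $D$.

**Definition 3.1 (Two-layer network).** A two-layer network is a finite sum
$$\mathcal F(x)=\sum_j a_j\,\sigma_j(\langle w_j,x\rangle),\qquad a_j\in\mathbb R^C,$$
with arbitrary functions $\sigma_j:\mathbb R\to\mathbb R$. Let $t_1<t_2<\cdots$ be the values that $\langle w_j,x\rangle$ takes on images, and put
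$$\nu_j=|\sigma_j(t_1)|+\sum_i|\sigma_j(t_{i+1})-\sigma_j(t_i)|.$$
The *size* of the network is $\max\{1,\sum_j\|a_j\|_1\nu_j\}$.

A ReLU unit with bias $b_j$ has $\nu_j\le q\|w_j\|_1+|b_j|$. Threshold and sigmoid units have $\nu_j\le1$ whatever their weights. The width is not restricted.

**Definition 3.2 (Separated set).** A set of labeled images is *$\gamma$-separated* if $\|H(x)-H(x')\|_1\ge\gamma$ for any two members $(x,y)$ and $(x',y')$ with $y\ne y'$.

## 4 Undetectability by simple networks

### 4.1 Construction of the poison

A *ladder* is a sequence of integers $0=l_0<l_1<\dots<l_{2h+1}=q-1$, called rungs, whose consecutive gaps lie between $\lambda$ and $\epsilon$. We assign two rungs to each pixel value $v$. If $v$ is $l_{2j}$ or $l_{2j+1}$, they are these two. Otherwise they are the rungs on either side of $v$.

Let $\mathrm{rd}(v,+1)$ be the assigned rung of even index and $\mathrm{rd}(v,-1)$ the one of odd index. Both are within $\epsilon$ of $v$. For $q=256$ we have two examples in mind.

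- If every integer is a rung, then $\lambda=\epsilon=1$, and $\mathrm{rd}$ overwrites the least significant bit.
- With 24 gaps of length 8 and 9 gaps of length 7, we get $\epsilon=8$ and $\lambda=7$.

Fix an even number $m\ge2$ and put $K=m(C-1)$.

> **Algorithm 1: Secret-Shared Grain**
>
> **Input:** An example $(x,y)$, a ladder, and the number of shares $m$.
>
> **Output:** An image $z$ with $\|z-x\|_\infty\le\epsilon$.
>
> **Do:**
> 1. Draw $u_1,\dots,u_m$ uniformly from $\{0,\dots,C-1\}$, conditioned on their sum $J$ satisfying $J\equiv y\pmod C$. Set $c=J/K-1/2$.
> 2. Independently for $i=1,\dots,n$, draw a uniform sign $s_i$. Set $s_i'=s_i$ with probability $(1+c)/2$, and $s_i'=-s_i$ otherwise.
> 3. Set $z_{2i-1}=\mathrm{rd}(x_{2i-1},s_i)$ and $z_{2i}=\mathrm{rd}(x_{2i},s_i')$.

For $(x,y)\sim D$, let $D^{\rm po}$ be the law of $(z,y)$. The *control* $D^{\rm ct}$ is obtained by dropping the condition in Step 1, so its noise does not depend on the label. Let $D^0$ be obtained by fixing $c=0$. Without the condition, $J$ is uniform modulo $C$. Hence, as measures,
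$$D^{\rm po}\le C\cdot D^{\rm ct}.\tag{1}$$

To describe the shortcut, let $\mathrm{par}(v)=(-1)^i$, where $l_i$ is the rung nearest to $v$ and ties go to the lower rung. Define
$$\alpha(z)=\frac1n\sum_{i=1}^n\mathrm{par}(z_{2i-1})\,\mathrm{par}(z_{2i}).$$
Let $\mathcal G$ be the set of $(z,y)$ such that $|\alpha(z)-(J/K-1/2)|\le1/(4K)$ for some $J\in\{0,\dots,K\}$ with $J\equiv y\pmod C$.

**Lemma 4.1.** *The set $\mathcal G$ is $1/(2K)$-separated. Let $0\le\eta<\lambda/2$ and let $D$ be arbitrary. With probability at least $1-2e^{-d/(64K^2)}$ over $(z,y)\sim D^{\rm po}$, every image $z'$ with $\|z'-z\|_\infty\le\eta$ satisfies $(z',y)\in\mathcal G$.*

### 4.2 Theoretical analyses of the poison

The next two theorems show that simple networks do not see this shortcut. They make no assumption on $D$. Put $\tau=C\,2^{1-m}$.

**Theorem 4.2.**

*(a) Every affine model $\mathcal F$ satisfies*
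$$|\mathrm{Acc}(\mathcal F,D^{\rm po})-\mathrm{Acc}(\mathcal F,D^{\rm ct})|\le\tau d^{\,C-1}.$$

*(b) Let $\mathcal F$ be a two-layer network of size at most $S$, and let $\bar{\mathcal F}(x)$ be its mean output when the control noise is applied to $x$. For every $(x,y)$, the output $z$ of Algorithm 1 satisfies*
$$\|\mathbb E\,\mathcal F(z)-\bar{\mathcal F}(x)\|_1\le\tau dS.$$
*Consequently, every convex $L$-Lipschitz loss satisfies*
$$\mathbb E_{D^{\rm po}}\,\ell(\mathcal F(z),y)\ge\mathbb E_D\,\ell(\bar{\mathcal F}(x),y)-L\tau dS.$$

**Theorem 4.3.** *Let $\mathcal F$ be a two-layer network of size at most $S$, and let $r$ be an integer with $1\le r\le m/\log_2(2dS)$. Suppose that $\mathbb E_{D^{\rm ct}}\|\mathcal F(z)\|_1^r\le\Lambda^r$ for some $\Lambda\ge1$. Then every $L$-Lipschitz loss satisfies*
$$\big|\mathbb E_{D^{\rm po}}\,\ell(\mathcal F(z),y)-\mathbb E_{D^{\rm ct}}\,\ell(\mathcal F(z),y)\big|\le\frac{23\,CL\Lambda}{r}.$$
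*In particular, $\mathrm{Acc}_\mu(\mathcal F,D^{\rm po})\le\mathrm{Acc}(\mathcal F,D^{\rm ct})+33\,C\Lambda/(\mu r)$ for all $\mu>0$.*

Lemma 4.1 and the two theorems are proved in Appendices A.1–A.3.

**Remark 4.4.** The Simple Networks Detection of Zhu, Yu and Gao (2024) minimizes cross-entropy and raises an alarm if the resulting accuracy is high. Theorem 4.3 holds for all eligible networks at once. Their population training objective is therefore almost the same on the poison and on the control. Taking $m$ to be a large power of $\log d$ covers all networks of polynomial size with polylogarithmic logits.

**Remark 4.5.** The proofs use only one property of Step 3: given $x$, each pixel is a function of its own sign. The variable $x$ may be replaced by any side information that is independent of the shares and signs given $y$.

## 5 Unlearnability for three-layer networks

### 5.1 The victim learns the shortcut

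The victim consists of a convolution whose stride equals its filter size, global average pooling, a hidden layer and a linear output. Write $\sigma(t)=\max\{t,0\}$. For a patch $p$, put $\bar p=(p/q,1)/\sqrt{k+1}$, so that $\|\bar p\|_2\le1$. The network of width $M$ is
$$h(x)=\frac1{\sqrt M}\sum_pH_p(x)\,\sigma(W\bar p),\qquad\psi(x)=\frac{\sigma(Uh(x))}{\sqrt M},\qquad\mathcal F(x)=V\psi(x).$$
The matrices $W\in\mathbb R^{M\times(k+1)}$ and $U\in\mathbb R^{M\times M}$ start with independent standard Gaussian entries, and $V\in\mathbb R^{C\times M}$ starts at zero. The victim is given neither the ladder nor the shares.

All three matrices are trained by SGD on cross-entropy with step size 1. Step $t\in\{0,\dots,T-1\}$ updates $\mathcal F^t$ using one example $(z_t,y_t)$. We call a model *$B$-stable* if
$$\|\mathcal F(x)-\mathcal F(x')\|_2\le B\,\mathrm{dist}(x,x')\quad\text{for all images }x,x'.$$

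**Theorem 5.1.** *There is an integer $\kappa=\kappa(q,k,C)\ge2$ with the following property. Let $0<\gamma\le1/2$, $T\ge3$, $B=(\gamma^{-1}\ln T)^\kappa$ and $M\ge B$. With probability at least $1-B/M$ over the initialization, for every $\gamma$-separated sequence of $T$ examples, all iterates are $B$-stable and*
$$\sum_{t<T}\big(1-\mathrm{softmax}(\mathcal F^t(z_t))_{y_t}\big)\le B/4.$$

*Training on a distribution with defense budget $\eta$* means the following. Each step draws a fresh example, replaces its image by any image within distance $\eta$ whose current loss is at least as large, and updates on the result. Ordinary training is the case $\eta=0$. Let $\hat{\mathcal F}$ be a uniformly random iterate among $\mathcal F^0,\dots,\mathcal F^{T-1}$.

**Theorem 5.2.** *Let $D$ be arbitrary, $0\le\eta<\lambda/2$, $\delta\in(0,1)$, $T\ge3$ and $B=(2K\ln T)^\kappa$. Suppose that*
$$M\ge B/\delta,\qquad T\ge B/\delta,\qquad d\ge64K^2\ln(2T/\delta).$$
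*Train on $D^{\rm po}$ with defense budget $\eta$. Then $\mathbb E\,\mathrm{Acc}_1(\hat{\mathcal F},D^{\rm po})\ge1-3\delta$. Moreover, with probability at least $1-2\delta$, all iterates are $B$-stable.*

Thus width and time polynomial in $m/\delta$ suffice. Longer training hardly weakens the stability, because $B$ grows only polylogarithmically in $T$. Appendices A.4 and A.5 contain the proofs.

### 5.2 The victim loses the true features

A stable model cannot react strongly to a small object. We use the following measure of how much of an image determines its class.

**Definition 5.3 (Overlap).** A balanced distribution is *$(\rho,\xi)$-overlapping* if its class-conditional laws have a coupling $(X_0,\dots,X_{C-1})$ such that, with probability at least $1-\xi$, we have $\mathrm{dist}(X_y,X_j)\le\rho$ for all $y$ and $j$.

For example, let an object cover a fraction $\rho$ of the patches, and let its position and the background be independent of the label. This gives a $(\rho,0)$-overlapping distribution, whatever the backgrounds are and however high the contrast of the object is.

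**Theorem 5.4.** *Let $D$ be $(\rho,\xi)$-overlapping and let $\mathcal F$ be any $B$-stable model.*

*(a) We have $\mathbb E_D\,\mathrm{softmax}(\mathcal F(x))_y\le1/C+\xi+B\rho$. Also, $\mathrm{Acc}_\mu(\mathcal F,D)\le1/C+\xi$ for every positive $\mu\ge B\rho$.*

*(b) Suppose that $B\rho\le1/2$, and let $\beta=1-\mathrm{Acc}_1(\mathcal F,D^{\rm po})$. Then*
$$\mathrm{Acc}(\mathcal F,D^{\rm ct})\le\frac1C+\xi+\beta,\qquad\mathrm{Acc}(\mathcal F,D^0)\le\frac1C+\xi+K\beta.$$

The proof is in Appendix A.6.

**Remark 5.5.** If $m$ is polylogarithmic and $T$ is polynomial in $d$, then $B$ is polylogarithmic. The victim then ignores objects that cover a small enough inverse polylogarithmic fraction of the image.

Part (a) leaves open that near-ties between logits are broken correctly. Part (b) excludes this when $D=D^0$ or $D=D^{\rm ct}$. For the ladder with $\epsilon=1$, the equality $D=D^0$ says that the least significant bits are independent fair coins, independent of the other bits and of the label. In that case, if $B\rho\le1/2$, Theorems 5.2 and 5.4 give
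$$\mathbb E\,\mathrm{Acc}(\hat{\mathcal F},D)\le1/C+\xi+(3K+2)\delta.$$

### 5.3 A task on which poisoned data look clean

On general data, a detector with clean reference images might notice the label-independent grain. We now give a task on which even this fails. As in the experiments of Zhu, Yu and Gao (2024), the clean task is hard for simple networks and easy for the victim.

Let $q=256$ and fix a ladder with $\epsilon\le8$. Let $m$ be the smallest even integer with $m\ge d^{1/(8\kappa)}$. Choose $\rho\in[d^{-1/2},d^{-1/3}]$ such that $\rho d/k$ is an integer. Define $D$ as follows.

1. Draw a uniform label $y$. Independently of $y$, draw a background and a set of $\rho d/k$ patches from any distribution. The background pixels must be rungs in $[64,191]$.
2. Fill the chosen patches with a black and white texture. Generate signs for their pixels by Steps 1 and 2 of Algorithm 1 with label $y$, and write $0$ for $+1$ and $255$ for $-1$.
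3. Apply the control noise, with fresh randomness, to the whole image.

With probability $1-o(1)$, the label can be read from the texture after any perturbation of at most 23 gray levels. The poison therefore leaves the true class intact.

**Theorem 5.6.** *Let $M=T=d^\kappa$, and train with any defense budget $0\le\eta<\lambda/2$. The following hold as $d\to\infty$.*

*(a) Training on $D$ gives $\mathbb E\,\mathrm{Acc}(\hat{\mathcal F},D)=1-o(1)$.*

*(b) Training on $D^{\rm po}$ gives $\mathbb E\,\mathrm{Acc}(\hat{\mathcal F},D^{\rm po})=1-o(1)$ and $\mathbb E\,\mathrm{Acc}(\hat{\mathcal F},D)\le1/C+o(1)$.*

*(c) Consider two-layer networks of size at most $2^{\sqrt m}$ with $\|\mathcal F\|_1\le m^{1/4}$ on the support of $D$. Uniformly over these networks, every 1-Lipschitz loss has the same mean on $D$ and on $D^{\rm po}$ up to $o(1)$. Their accuracy at margin $m^{-1/8}$ is at most $1/C+o(1)$ on both distributions.*

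The proof is in Appendix A.7.

## 6 Criteria of the detector size and the defense budget

Two-layer networks do fit every shortcut with a large gap in the patch statistics. The next theorem determines how their size must grow as the gap shrinks.

**Theorem 6.1.**

*(a) For $0<\gamma\le1/2$, every $\gamma$-separated set is classified with margin at least 1 by a two-layer network of size $d\,2^{O(1/\gamma)}$.*

*(b) Suppose that $d\ge64K^2m$. Every two-layer network that classifies the $1/(2K)$-separated set $\mathcal G$ with margin at least 1 has size at least $2^m/(16Cd)$.*

The proof is in Appendix A.8. Since $K=m(C-1)$, the exponents match. For large $d$, two-layer networks of polynomial size therefore fit all $\gamma$-separated sets exactly when $\gamma=\Omega(1/\log d)$. By Theorem 5.1, a victim of polynomial size learns shortcuts with any inverse polynomial gap. Our poison lies between these two thresholds.

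**Remark 6.2.** For $\epsilon=8$, the shortcut survives every defense budget $\eta\le3$. No shortcut that works on every dataset and respects the pixel range can survive $\eta=4$. To see this, give the all-black image a random label. Every poisoned version has pixels in $\{0,\dots,\epsilon\}$, so it is within $\lceil\epsilon/2\rceil$ of one fixed constant image. The adversarial training sets of all classes then intersect.

## 7 Conclusion

A shortcut need not be simple in order to make data unlearnable. On every dataset, our poison looks like label-independent noise to the linear and two-layer tests studied here, while a three-layer convolutional network learns it. When the classes differ in a small part of the image, that network loses the true features. Detection by two-layer networks can thus be exponentially more expensive than the training it is meant to protect.

**Limitations and future work.** The results are asymptotic, and we report no experiments. The degree $\kappa$ is very large, since the proof covers a histogram space of dimension $q^k$. The hidden layers of the victim move very little during training, and we do not analyze architectures such as ResNet.

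For two-layer detectors we control losses and margin accuracy. We do not bound the raw accuracy of networks with arbitrarily small margins or heavy-tailed logits. We also make no claim about bias-shifting tests, strong augmentations or compression. A defender who knows the construction can detect it by computing $\alpha$. Hiding an efficiently learnable shortcut from detectors of every fixed depth remains open.

## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

The statistic $\alpha$ is the average over patches of a function with values in $[-1,1]$. Hence $|\alpha(z)-\alpha(z')|\le\|H(z)-H(z')\|_1$. Members of $\mathcal G$ with different labels use different values of $J$. Their statistics therefore differ by at least $1/K-2/(4K)=1/(2K)$.

Now let $z$ be a poisoned image and let $\|z'-z\|_\infty\le\eta<\lambda/2$. The rung nearest to each pixel of $z'$ is the corresponding pixel of $z$. So $\alpha(z')=\frac1n\sum_is_is_i'$. Given $c$, this is an average of $n$ independent signs with mean $c$. By Hoeffding's inequality, it deviates from $c$ by more than $1/(4K)$ with probability at most $2e^{-n/(32K^2)}$. Since $d=2n$, the lemma follows. ∎

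### A.2 Proof of Theorem 4.2

For a real function $G(s,s')$ on $\{\pm1\}^n\times\{\pm1\}^n$, define the factorization norm
$$\|G\|_{\rm fac}=\inf\Big\{\max_s\|a(s)\|_2\cdot\max_{s'}\|b(s')\|_2\ :\ G(s,s')=\langle a(s),b(s')\rangle\Big\}.$$
It satisfies the triangle inequality: rescale so that the two maxima are equal, and take direct sums. Tensor products show that $\|GG'\|_{\rm fac}\le\|G\|_{\rm fac}\|G'\|_{\rm fac}$ for the pointwise product.

Write $\mathbb E_y$ for expectation over the signs of Algorithm 1 with label $y$, and $\mathbb E_{\rm ct}$ for expectation over the control signs.

**Lemma A.1.** *For all $G$ and $y$, we have $|\mathbb E_yG-\mathbb E_{\rm ct}G|\le\tau\|G\|_{\rm fac}$.*

*Proof.* By scaling, assume that $G=\langle a(s),b(s')\rangle$ with all vectors of norm at most 1. Expand $a$ and $b$ in the characters $\chi_I(s)=\prod_{i\in I}s_i$. Given $c$, the mean of $\chi_I(s)\chi_{I'}(s')$ is $c^{|I|}$ if $I=I'$, and zero otherwise. Therefore
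$$\varphi(c):=\mathbb E[G\mid c]=\sum_Ic^{|I|}\langle\hat a(I),\hat b(I)\rangle.$$
Cauchy–Schwarz and Parseval give $\sum_I|\langle\hat a(I),\hat b(I)\rangle|\le1$. So the polynomial $\varphi$ is bounded by 1 on the complex unit disk. Cauchy's estimate on disks of radius $1/2$ gives
$$|\varphi^{(m)}(t)|\le m!\,2^m\qquad\text{for }|t|\le1/2.$$

Let $\omega\ne1$ satisfy $\omega^C=1$. Since $\sum_{u=0}^{C-1}\omega^u=0$, every polynomial $f$ satisfies
$$(\mathcal Tf)(t):=\frac1C\sum_{u=0}^{C-1}\omega^uf(t+u/K)=\frac1C\sum_{u=0}^{C-1}\omega^u\int_0^{u/K}f'(t+v)\,dv.$$
The right side integrates $f'(t+v)$ against a fixed complex measure on $[0,1/m]$. Its total variation is at most $(C-1)/(2K)=1/(2m)$. Applying this once for each share gives
$$\big|\mathbb E_{\rm ct}[\omega^J\varphi(c)]\big|=\big|(\mathcal T^m\varphi)(-1/2)\big|\le\frac{m!\,2^m}{(2m)^m}=\frac{m!}{m^m}\le2^{1-m}.$$

Finally, $C\cdot\mathbf 1[J\equiv y]=\sum_{\omega^C=1}\omega^{J-y}$, so
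$$\mathbb E_yG=\sum_{\omega^C=1}\omega^{-y}\,\mathbb E_{\rm ct}[\omega^J\varphi(c)].$$
The term $\omega=1$ equals $\mathbb E_{\rm ct}G$. The other $C-1$ terms contribute at most $\tau$ in total. ∎

**Lemma A.2.** *For any real functions $f$ and $g$, the function $\mathbf 1[f(s)+g(s')\ge0]$ has factorization norm at most $d$. The same holds with a strict inequality.*

*Proof.* Number the vectors $s$ by $i(s)\in\{1,\dots,2^n\}$ in nondecreasing order of $f(s)$. The indicator then equals $\mathbf 1[i(s)>j(s')]$ for some $j(s')\in\{0,\dots,2^n\}$. Write both numbers with $n+1$ bits. Then
$$\mathbf 1[i>j]=\sum_{b=0}^{n}\mathbf 1[i\text{ and }j\text{ agree above bit }b]\cdot\mathbf 1[i_b=1]\cdot\mathbf 1[j_b=0].$$
Each summand is an inner product of two vectors that are zero or standard basis vectors, indexed by the higher bits. So the norm is at most $n+1\le d$. ∎

*Proof of Theorem 4.2.* Fix $(x,y)$. Each pixel of $z$ is a function of its own sign, so every affine function of $z$ has the form $f(s)+g(s')$.

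For (a), the indicator of a positive margin is a product of $C-1$ affine thresholds. Its factorization norm is at most $d^{\,C-1}$. Apply Lemma A.1 and average over $(x,y)$.

For (b), in the notation of Definition 3.1,
$$\sigma_j(\langle w_j,z\rangle)=\sigma_j(t_1)+\sum_i\big(\sigma_j(t_{i+1})-\sigma_j(t_i)\big)\,\mathbf 1[\langle w_j,z\rangle\ge t_{i+1}].$$
By Lemma A.2, this has factorization norm at most $d\nu_j$. Hence
$$\sum_{i=0}^{C-1}\|\mathcal F_i(z)\|_{\rm fac}\le dS.\tag{2}$$
Applying Lemma A.1 to each coordinate gives the first claim. For the second, Jensen's inequality gives
$$\mathbb E_y\,\ell(\mathcal F(z),y)\ge\ell(\mathbb E_y\mathcal F(z),y)\ge\ell(\bar{\mathcal F}(x),y)-L\tau dS.$$
Average over $(x,y)$. ∎

### A.3 Proof of Theorem 4.3

We smooth with the Jackson kernel. Let $\zeta$ have independent coordinates with density proportional to $(\sin(t/4)/(t/4))^4$. This density has variance 12, and its Fourier transform vanishes outside $[-1,1]$. We also use Bernstein's inequality: a bounded function $f$ on $\mathbb R$ with spectrum in $[-\Omega,\Omega]$ satisfies $\|f'\|_\infty\le\Omega\|f\|_\infty$.

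Put $\Omega=r/(e\Lambda)$ and $\tilde\ell_y(v)=\mathbb E\,\ell(v+\zeta/\Omega,y)$. Then
$$|\tilde\ell_y(v)-\ell(v,y)|\le\sqrt{12C}\,L/\Omega.$$
The first partial derivatives of $\tilde\ell_y$ are bounded by $L$ and have spectrum in $[-\Omega,\Omega]^C$. Bernstein's inequality, applied one coordinate at a time, bounds every partial derivative of order $j\ge1$ by $L\Omega^{j-1}$.

Let $P_y$ be the Taylor polynomial of $\tilde\ell_y$ at 0 of degree $r-1$. Then
$$|\tilde\ell_y(v)-P_y(v)|\le\frac L\Omega\cdot\frac{(\Omega\|v\|_1)^r}{r!}.$$
Take $v=\mathcal F(z)$. Since $(\Omega\Lambda)^r=(r/e)^r\le r!$, this remainder has mean at most $L/\Omega$ under $D^{\rm ct}$. By (1), it has mean at most $CL/\Omega$ under $D^{\rm po}$.

For fixed $(x,y)$, inequality (2) and submultiplicativity give
$$\|P_y(\mathcal F(z))-P_y(0)\|_{\rm fac}\le\frac L\Omega\sum_{j=1}^{r-1}\frac{(\Omega dS)^j}{j!}\le\frac L\Omega(dS)^re^\Omega\le\frac L\Omega(2dS)^r\le\frac L\Omega\,2^m.$$
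Here we used $e^\Omega\le e^{r/e}\le2^r$. By Lemma A.1, the two means of $P_y(\mathcal F(z))$ differ by at most $2CL/\Omega$.

Adding the smoothing, remainder and polynomial errors, the total is at most
$$\frac{eL\Lambda}{r}\Big(2\sqrt{12C}+(C+1)+2C\Big)\le\frac{23\,CL\Lambda}r.$$

For the last claim, use the *ramp function*, defined as the margin divided by $\mu$ and clipped to $[0,1]$. It is $\sqrt2/\mu$-Lipschitz, and its mean lies between $\mathrm{Acc}_\mu$ and $\mathrm{Acc}$. ∎

### A.4 Proof of Theorem 5.1

**Lemma A.3.** *Let a $\gamma$-separated set be given, where $\gamma\le1/2$, and put $\Omega=28Q/\gamma$. There are functions $f_0,\dots,f_{C-1}$ on $\mathbb R^Q$ such that*
$$f_y(H(x))-f_j(H(x))\ge3/4$$
*for every member $(x,y)$ and every $j\ne y$. Each $f_y$ is a sum of at most $\Omega^Q$ terms $a\cos(\langle\omega,H\rangle+\theta)$ with $|a|\le1$ and $\|\omega\|_\infty\le\Omega$.*

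*Proof.* On $[0,1]^Q$, let $f^*_y(H)=\max\{0,1-d_y(H)/\gamma\}$, where $d_y(H)$ is the $\ell_1$ distance from $H$ to the histograms of class $y$. If the class is empty, let $f_y^*=0$. This function is 1 on class $y$ and 0 on the other classes.

Extend it evenly and with period 2 in each coordinate. It remains $1/\gamma$-Lipschitz for $\ell_1$. With $\zeta$ as in Appendix A.3, put $f_y(H)=\mathbb E f_y^*(H+\zeta/\Omega)$. Then
$$|f_y-f_y^*|\le\frac{\sqrt{12}\,Q}{\gamma\Omega}\le\frac18.$$
The Fourier series of $f_y$ contains only frequencies in $\pi\mathbb Z^Q\cap[-\Omega,\Omega]^Q$. There are at most $\Omega^Q$ of them, and each coefficient has modulus at most 1. Take real parts. ∎

*Proof of Theorem 5.1.* Let $\Phi\in\mathbb R^{M\times Q}$ have columns $\sigma(W\bar p)/\sqrt M$, so that $h(x)=\Phi H(x)$. A subscript 0 denotes the initialization.

**Step 1: the initialization.** For a standard Gaussian vector $w$, let $\Sigma_{pp'}=\mathbb E\,\sigma(\langle w,\bar p\rangle)\sigma(\langle w,\bar p'\rangle)$. This matrix is positive definite. Indeed, $v^\top\Sigma v=0$ implies that $\sum_pv_p\sigma(\langle w,\bar p\rangle)=0$ for all $w$. The hyperplanes $\bar p^\perp$ are distinct, because the vectors $\bar p$ are distinct and share a nonzero last coordinate. At a point that lies only on $\bar p^\perp$, all other terms are differentiable, which forces $v_p=0$.

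By Chebyshev's inequality for each entry, with probability $1-O(1/M)$ we have
$$\Sigma/2\preceq\Phi_0^\top\Phi_0\preceq2\Sigma.\tag{3}$$
Since $\Sigma_{pp}\le1/2$, the columns of $\Phi_0$ then have norm at most 1. Also, $\|U_0\|_{\rm op}\le3\sqrt M$ with probability at least $1-e^{-M/2}$ (Davidson and Szarek 2001).

Let $b_1,\dots,b_M\in\mathbb R^Q$ be the rows of $U_0\Phi_0$. Then $\psi_0(x)_j=\sigma(\langle b_j,H(x)\rangle)/\sqrt M$. Given $W_0$, these rows are independent with law $N(0,\Phi_0^\top\Phi_0)$. Under (3), their density on $[-1,1]^Q$ is at least a constant $c_0>0$.

Put $\Omega=28Q/\gamma$ and $R_0=8\Omega^{Q+2}$. Divide $[-1,1]^Q$ into equal cubic cells with side between $1/(16R_0)$ and $1/(8R_0)$. Each cell has probability at least $p_0=c_0(16R_0)^{-Q}$. By Chebyshev's inequality, it contains fewer than $p_0M/2$ rows with probability at most $4/(p_0M)$.

There are $\gamma^{-O(1)}$ cells. Hence, outside an event of probability $\gamma^{-O(1)}/M$, all the bounds above hold and every cell contains at least $p_0M/2$ rows. Fix such an initialization. The rest of the proof is deterministic.

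**Step 2: a reference output layer.** Apply Lemma A.3 to the given sequence. For a histogram $H$, we have $\langle\mathbf 1,H\rangle=1$ and $|\langle\omega,H\rangle|\le\Omega$. Taylor's formula at $-\Omega$ gives
$$\begin{aligned}\cos(\langle\omega,H\rangle+\theta)={}&\cos(\theta-\Omega)\,\sigma(\langle\mathbf 1,H\rangle)-\sin(\theta-\Omega)\,\sigma(\langle\omega+\Omega\mathbf 1,H\rangle)\\&-\int_{-\Omega}^{\Omega}\cos(v+\theta)\,\sigma(\langle\omega-v\mathbf 1,H\rangle)\,dv.\end{aligned}$$
All weight vectors here have sup norm at most $2\Omega$, and the coefficients have total mass at most $2+2\Omega$. By homogeneity of $\sigma$, there is a signed measure $\pi_y$ on $[-1,1]^Q$, of total variation at most $R_0$, such that
$$f_y(H)=\int\sigma(\langle b,H\rangle)\,d\pi_y(b)\quad\text{for all histograms }H.$$

If $b_j$ lies in a cell $E$ that contains $N_E$ rows, set $V^*_{yj}=4\sqrt M\,\pi_y(E)/N_E$. If $b_j$ lies outside the cube, set $V^*_{yj}=0$. As $b$ ranges over a cell, $\sigma(\langle b,H\rangle)$ varies by at most $1/(8R_0)$. Thus $(V^*\psi_0(x))_y$ is within $1/2$ of $4f_y(H(x))$. It follows that $V^*\psi_0$ has margin at least 2 on the sequence. Moreover,
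$$\|V^*\|_F\le R:=\max\{1,R_0\sqrt{32C/p_0}\}=\gamma^{-O(1)}.$$

**Step 3: bounds near the initialization.** Call the parameters *close* if $\|W-W_0\|_F\le1$ and $\|U-U_0\|_F\le1$. For close parameters, each column of $\Phi$ is within $1/\sqrt M$ of its initial value, so it has norm at most 2. Also $\|U\|_{\rm op}\le4\sqrt M$. Hence, for all images,
$$\|\psi(x)\|_2\le8,\qquad\|\psi(x)-\psi_0(x)\|_2\le\frac5{\sqrt M},\qquad\|\psi(x)-\psi(x')\|_2\le16\,\mathrm{dist}(x,x').\tag{4}$$

At an example $(z,y)$, let $P=\mathrm{softmax}(\mathcal F(z))$ and $g=1-P_y$. The gradient of the loss in the logits is $P-e_y$, which has norm at most $\sqrt2\,g$. The derivative of $\sigma$ lies in $[0,1]$. So for close parameters, the chain rule gives
$$\|\nabla_U\|_F\le\frac{4g\|V\|_F}{\sqrt M},\qquad\|\nabla_W\|_F\le\frac{8g\|V\|_F}{\sqrt M}.\tag{5}$$

**Step 4: induction over the updates.** Put $\Gamma=2\ln(CT)+128$ and $A=2\Gamma R$, and assume that $\sqrt M\ge8RA^2$. Let $g_t$ be the value of $g$ at step $t$, and let $G_t=\sum_{i<t}g_i$. We show that, for all $t\le T$,
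$$\text{the parameters are close},\qquad\|V_t\|_F\le A,\qquad G_t\le RA.\tag{6}$$
This is clear for $t=0$. Suppose that it holds up to time $t<T$. The output layer is updated by
$$V_{t+1}=V_t+(e_y-P)\psi(z_t)^\top,\qquad y=y_t.$$
By (4), the model $V^*\psi$ has margin at least $2-10R/\sqrt M\ge1$ at $(z_t,y)$. Therefore
$$\langle V^*,V_{t+1}-V_t\rangle=\sum_{j\ne y}P_j\big((V^*\psi)_y-(V^*\psi)_j\big)\ge g_t.$$
Summing over the steps so far gives $G_{t+1}\le R\|V_{t+1}\|_F$.

Next, let $v_j=\mathcal F^t_y(z_t)-\mathcal F^t_j(z_t)$, so that $P_j\le e^{-v_j}$. Then $P_j\max\{v_j-\ln(CT),0\}\le1/(CT)$. Hence $\sum_{j\ne y}P_jv_j\le g_t\ln(CT)+1/T$, and
$$\|V_{t+1}\|_F^2\le\|V_t\|_F^2+2\sum_{j\ne y}P_jv_j+128g_t^2\le\|V_t\|_F^2+\Gamma g_t+\frac2T.$$
Summing again,
$$\|V_{t+1}\|_F^2\le\Gamma G_{t+1}+2\le\Gamma R\|V_{t+1}\|_F+2.$$
This implies $\|V_{t+1}\|_F\le A$, and so $G_{t+1}\le RA$. By (5), each of $U$ and $W$ has moved by at most $8AG_{t+1}/\sqrt M\le1$ in total. This proves (6).

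By (4) and (6), all iterates are $16A$-stable, and $G_T\le RA$. The numbers $16A$, $4RA$ and $(8RA^2)^2$, and the numerator of the failure probability in Step 1, are all bounded by fixed powers of $\gamma^{-1}\ln T\ge2$. Choose $\kappa$ so that each is at most $B$. ∎

### A.5 Proof of Theorem 5.2

By Lemma 4.1 and a union bound, with probability at least $1-\delta$ all $T$ examples lie in $\mathcal G$, together with all their allowed replacements. Apply Theorem 5.1 with $\gamma=1/(2K)$. It covers every separated sequence, so it also covers replacements that depend on the weights. Its conclusions therefore hold with probability at least $1-2\delta$. This proves the claim about stability.

Suppose that $\mathcal F^t$ has margin below 1 on the example drawn at step $t$. The correct class then has softmax probability below $e/(1+e)<3/4$. The replacement does not lower the loss, so $g_t>1/4$. On the good event, this happens at most $B$ times.

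The example drawn at step $t$ is independent of $\mathcal F^t$. Hence
$$\mathbb E\big[1-\mathrm{Acc}_1(\hat{\mathcal F},D^{\rm po})\big]\le B/T+2\delta\le3\delta.\qquad∎$$

### A.6 Proof of Theorem 5.4

Take the coupling from Definition 5.3. Let $E$ be the event that all its pairwise distances are at most $\rho$.

(a) Softmax is 1-Lipschitz. So, on $E$,
$$\frac1C\sum_y\mathrm{softmax}(\mathcal F(X_y))_y\le\frac1C\sum_y\mathrm{softmax}(\mathcal F(X_0))_y+B\rho=\frac1C+B\rho.$$
Now suppose that $(X_y,y)$ and $(X_j,j)$ both have margin at least $\mu$, where $j\ne y$. Then $\mathcal F_y-\mathcal F_j$ changes by at least $2\mu$ between the two images. On $E$, it changes by at most $\sqrt2B\rho<2\mu$. So on $E$, at most one of the $C$ examples has margin at least $\mu$. Taking expectations proves both claims.

(b) Independently of the coupling, draw $J$ and the signs as in the control. Apply these same signs to every $X_y$, and call the result $Z_y$. Rounding acts pixel by pixel, so $\mathrm{dist}(Z_y,Z_j)\le\mathrm{dist}(X_y,X_j)$.

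Let $Y=J\bmod C$. Since $D$ is balanced and $Y$ is uniform, $(Z_Y,Y)$ has law $D^{\rm po}$. It therefore has margin at least 1 except with probability $\beta$. If it does and $E$ holds, then $\mathcal F$ predicts $Y$ on every $Z_y$, because $\sqrt2B\rho<1$. Exactly one of the $C$ examples $(Z_y,y)$ is then classified correctly. For an independent uniform $y$, the pair $(Z_y,y)$ has law $D^{\rm ct}$. This proves the first bound.

For the second bound, condition on $J=K/2$, which means $c=0$. Let $J_1$ and $J_2$ be the sums of the two halves of the shares. They are independent, and $K/2-J_2$ has the same law as $J_1$. So
$$\Pr[J=K/2]=\sum_{i=0}^{K/2}\Pr[J_1=i]^2\ge\frac1{K/2+1}\ge\frac1K.$$
The conditional probability of a margin below 1 is thus at most $K\beta$, and the probability of $E$ is unchanged. The argument above now applies with $D^0$ in place of $D^{\rm ct}$. ∎

### A.7 Proof of Theorem 5.6

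Before Step 3 of the task, every pixel is a rung. A rung $v$ satisfies $\mathrm{rd}(\mathrm{rd}(v,s),s')=\mathrm{rd}(v,s')$. Applying the control noise a second time therefore leaves the law unchanged, so $D^{\rm ct}=D$. Using the same background, object position and control signs for all classes shows that $D$ is $(\rho,0)$-overlapping.

(a) Define $\alpha'$ like $\alpha$, but replace $\mathrm{par}(v)$ by $+1$ for $v<32$, by $-1$ for $v>223$, and by $0$ otherwise. Under $D$, object pixels lie in $[0,8]\cup[247,255]$ and background pixels lie in $[56,199]$. So after any perturbation of at most 23 levels, $\alpha'$ equals $\rho$ times the average of $s_is_i'$ over the texture.

The texture has $\rho n$ pairs. As in Lemma 4.1, the training sequence is $\rho/(2K)$-separated except with probability $2Te^{-\rho d/(64K^2)}=o(1)$. Theorem 5.1 applies with
$$B_0=(2K\rho^{-1}\ln T)^\kappa\le d^{\,\kappa/2+1/8+o(1)}=o(d^\kappa).$$
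The argument of Appendix A.5 bounds the expected error by $B_0/T+B_0/M+o(1)=o(1)$.

(b) Apply Theorem 5.2 with $\delta=1/m$. Here $B=d^{\,1/8+o(1)}$, so its hypotheses hold for large $d$, and $B\rho\to0$. The expected validation accuracy is at least $1-3\delta$. Since $D^{\rm ct}=D$, Theorem 5.4(b) gives
$$\mathbb E\,\mathrm{Acc}(\hat{\mathcal F},D)\le1/C+5\delta.$$

(c) Take $S=2^{\sqrt m}$, $\Lambda=m^{1/4}$ and $r=\lfloor\sqrt m/2\rfloor$. For large $d$, we have $1\le r\le m/\log_2(2dS)$. By Theorem 4.3, the means of an $L$-Lipschitz loss on $D^{\rm po}$ and on $D^{\rm ct}=D$ differ by $O(Lm^{-1/4})$.

Now let $D^*$ be defined like $D$, but with unconditioned shares for the texture. Under $D^*$ the label is independent of the image, so every model has accuracy at most $1/C$. The image has the same law under $D^*$ as under $D$, so the bound on the logits still holds.

Apply Theorem 4.3 to the signs of the texture, as allowed by Remark 4.5. The side information consists of the background, the object position and the signs from Step 3. The means of the loss on $D$ and on $D^*$ then also differ by $O(Lm^{-1/4})$.

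Finally, take the ramp function with $\mu=m^{-1/8}$. Its mean on $D^*$ is at most $1/C$. Hence $\mathrm{Acc}_\mu$ is at most $1/C+O(m^{-1/8})$ on both $D$ and $D^{\rm po}$. ∎

### A.8 Proof of Theorem 6.1

(a) Take the functions from Lemma A.3. The model with coordinates $\frac43f_y(H(x))$ has margin at least 1, so it remains to write it as a two-layer network.

Expand functions of $x$ in the characters $e^{2\pi i\langle w,x\rangle/q}$, where $w\in\{0,\dots,q-1\}^d$. The sum of the moduli of the coefficients is a submultiplicative norm. The indicator that a given patch of $x$ equals $p$ has norm 1, so $H_p(x)$ has norm at most 1. By the exponential series, $e^{i\langle\omega,H(x)\rangle}$ has norm at most $e^{Q\Omega}$.

Taking real parts, $f_y(H(x))$ is a combination of neurons $\cos(2\pi\langle w,x\rangle/q+\theta)$ whose coefficients have total mass at most $\Omega^Qe^{Q\Omega}$. The argument of each cosine ranges over an interval of length at most $2\pi dq$. So each neuron has $\nu\le1+2\pi dq$, and the total size is $d\,2^{O(1/\gamma)}$.

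(b) Let $\mathcal F$ be such a network, of size $S$. Let $D$ consist of one fixed image with a uniform label, and put
$$G(z,y)=\mathcal F_y(z)-\frac1C\sum_j\mathcal F_j(z).$$
Under $D^{\rm ct}$ the label is independent of $z$, so $G$ has mean zero. Theorem 4.2(b) then gives $\mathbb E_{D^{\rm po}}G\le\tau dS$.

On $\mathcal G$ we have $G\ge(C-1)/C\ge1/2$, and everywhere $|G|\le\|\mathcal F\|_1\le S$. By Lemma 4.1, the complement of $\mathcal G$ has probability at most $2e^{-m}\le2^{1-m}\le1/2$ under $D^{\rm po}$. Therefore
$$\frac14-2^{1-m}S\le\mathbb E_{D^{\rm po}}G\le C\,2^{1-m}dS.$$
This gives $S\ge2^m/(16Cd)$. ∎
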